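# A Simple Proof of the Sublinear Approximation for Group Steiner Tree

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Group Steiner Tree Problem (GSTP) asks for a lightest tree meeting $g$ vertex groups in an undirected graph with nonnegative edge weights. Yang, Chen, He, and Cheng showed that their algorithms MonoGST and MonoGST+ have approximation ratio $O(\sqrt g)$, using a theorem that converts an optimum tree into a 2-star. In this paper, we give a short, self-contained proof that neither converts nor decomposes the optimum tree. The greedy choice yields one inequality at each vertex, and we sum these inequalities over the edges of the tree. For $g\ge2$, this gives both algorithms the ratio $\sum_{i=1}^{g-1}i^{-1/2}\le2\sqrt{g-1}-1$, one quarter of the original bound.

## 1 INTRODUCTION

An instance of GSTP consists of an undirected graph with nonnegative edge weights and $g\ge2$ vertex sets, called groups. A solution is a tree that meets every group, and its weight is to be minimized.

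**Application Scenarios.** A group may represent the matches of a keyword, the experts with a skill, or the equivalent ports of a circuit terminal. For large instances of such tasks, Yang et al. [11] designed the greedy algorithm MonoGST and its faster version MonoGST+. Their main result [11, Theorems 1 and 5, Equation (9)] is that both have ratio at most $4\rho_g\in O(\sqrt g)$, where

$$\rho_g=\sum_{i=1}^{g-1}\frac1{\sqrt i}\le2\sqrt{g-1}-1 .$$

**Motivation.** The substance of this result is that, when $k$ groups remain uncovered, the next greedy step pays $O(1/\sqrt k)$ times the optimum per group. In [11], this is deduced from the 2-star theorem of Helvig, Robins, and Zelikovsky [6], which is cited without proof. One can instead cut the optimum tree, or a tour around it, into pieces of a suitable size and select a good piece (Section 5.1). Both routes construct a cheap candidate for the greedy step.

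**Our Work.** We show that no candidate has to be constructed. Our contributions are the following.

- For MonoGST, we bound the price of a greedy step by one telescoping sum (Lemma 1), using only the greedy rule and the triangle inequality. Standard charging then gives the ratio $\rho_g$ (Theorem 1).
- For MonoGST+, we verify that its pruning preserves the greedy choice and obtain the same ratio (Theorem 2). One threshold argument replaces the separate unimodality and monotonicity theorems of [11].

The algorithms are unchanged, and our proofs invoke no earlier result on Steiner trees. Table 1 compares the analyses. The constant matters for small queries: $\rho_g$ is below the linear guarantee $g-1$ for every $g\ge3$, whereas $4\rho_g$ exceeds it throughout $2\le g\le50$.

**Table 1: Comparison between analyses of the greedy algorithm.**

| Analysis | Construction on the optimum tree | Approx. Ratio |
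|---|---|---|
| Yang et al. [11] | conversion into a 2-star, cited from [6] | $4\rho_g$ |
| Tour splitting (Section 5.1) | doubling, cutting, and selecting a piece | $(3+o(1))\rho_g$ |
| This paper | none | $\rho_g$ |

## 2 PRELIMINARIES

### 2.1 Notation

Let $G=\langle V,E,\mathtt w\rangle$ be the graph and $K_1,\dots,K_g$ the groups, which may overlap. They are numbered so that $K_1$ is a smallest one. We write $\mathtt w(H)$ for the total edge weight of a subgraph $H$, $\mathtt{dist}$ for shortest-path distance in $G$, and $\mathtt{dist}(v,K)=\min_{u\in K}\mathtt{dist}(v,u)$. A tree meeting all groups is a Group Steiner Tree (GST). We assume that one exists and fix an optimum GST $T^*$.

Both algorithms build a solution from each root $r\in K_1$ that can reach all groups, and return the lightest. It therefore suffices to analyze one root, and *we fix $r\in K_1$ on $T^*$*. Vertices outside the component of $r$ are never selected.

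Each solution is a connected union of paths. We bound the weight of the whole union, so the bound also holds for a spanning tree of it if it has cycles. Ties between greedy choices may be broken arbitrarily.

### 2.2 Greedy Run

Let $U\subseteq\{2,\dots,g\}$ index the uncovered groups. The cost-effectiveness of covering a nonempty set $S\subseteq U$ through a vertex $c$ is

$$\mathtt{Cost}(c,S)=\frac{\mathtt{dist}(r,c)+\sum_{j\in S}\mathtt{dist}(c,K_j)}{|S|}. \tag{1}$$

We put $\mathtt{Cost}(c,\emptyset)=\infty$.

A *greedy run* starts with $U=\{2,\dots,g\}$. While $U\ne\emptyset$, it selects a pair $\langle c,S\rangle$ minimizing $\mathtt{Cost}$ over all $c\in V$ and $S\subseteq U$, and removes $S$ from $U$. The *weight* of the run is the sum of $|S|\,\mathtt{Cost}(c,S)$ over the selected pairs.

## 3 MonoGST: THE BASIC ALGORITHM

### 3.1 Basic Idea

Let $f$ be the smallest cost-effectiveness. Each uncovered group offers each vertex $f$ minus their distance, or zero if this is negative. Since $f$ is smallest, the offers to a vertex total at most its distance from $r$. Yet each group's offer must rise from $0$ to $f$ along the optimum tree, and it rises by at most one unit per unit of length. The tree must be long to accommodate all of them.

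### 3.2 Algorithm Design

**Algorithm 1 (MonoGST [11]).** For each vertex $c$, list the indices $2,\dots,g$ as $GI_{c,2},\dots,GI_{c,g}$ in non-decreasing order of the distance from $c$ to the group. Denote the uncovered part of a prefix by

$$S_{c,p}=\{GI_{c,2},\dots,GI_{c,p}\}\cap U .$$

Start with the single vertex $r$ and $U=\{2,\dots,g\}$. While $U\ne\emptyset$:

1. Select $c\in V$ and $p\in\{2,\dots,g\}$ minimizing $\mathtt{Cost}(c,S_{c,p})$.
2. Add a shortest path from $r$ to $c$, and one from $c$ to $K_j$ for each $j\in S_{c,p}$.
3. Remove $S_{c,p}$ from $U$.

### 3.3 Algorithm Analysis

The following lemma is the core of the proof.

**Lemma 1.** *Let $U\ne\emptyset$, and let $f$ be the minimum of $\mathtt{Cost}(c,S)$ over $c\in V$ and $S\subseteq U$. Then $f\le\mathtt w(T^*)/\sqrt{|U|}$.*

*Proof.* For $j\in U$, let $a_j(v)=\max\{0,\,f-\mathtt{dist}(v,K_j)\}$. Every vertex $v$ of $T^*$ satisfies

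$$\sum_{j\in U}a_j(v)\le\mathtt{dist}(r,v). \tag{2}$$

Indeed, this is the inequality $\mathtt{Cost}(v,S)\ge f$ for $S=\{j\in U\mid a_j(v)>0\}$, and it is trivial if that set is empty. In particular, $a_j(r)=0$, whereas $a_j=f$ on $K_j$.

Across an edge $uv$, the value $a_j$ changes by at most $\mathtt w(uv)$, so $a_j^2$ changes by at most $\mathtt w(uv)\,(a_j(u)+a_j(v))$. Since $T^*$ contains a path from $r$ to $K_j$ and all these terms are nonnegative,

$$f^2\le\sum_{uv\in E(T^*)}\mathtt w(uv)\,\big(a_j(u)+a_j(v)\big).$$

Summing over $j\in U$ and applying Equation (2) gives

$$|U|\,f^2\le\sum_{uv\in E(T^*)}\mathtt w(uv)\,\big(\mathtt{dist}(r,u)+\mathtt{dist}(r,v)\big). \tag{3}$$

The right side is at most $2\,\mathtt w(T^*)^2$, which already suffices for the ratio $O(\sqrt g)$.

To remove the factor 2, list the edges of $T^*$ in breadth-first order from $r$, and let $s_i$ be the total weight of the first $i$ edges, with $s_0=0$. One end of the $i$-th edge is within distance $s_{i-1}$ of $r$, and the other is within $s_i$. Hence the right side of Equation (3) is at most $\sum_i(s_i-s_{i-1})(s_i+s_{i-1})=\mathtt w(T^*)^2$. □

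It remains to add up the iterations, in the usual way [3, 5, 11].

**Lemma 2.** *Every greedy run has weight at most $\rho_g\,\mathtt w(T^*)$.*

*Proof.* By Lemma 1, an iteration that reduces $|U|$ from $k$ to $k-s$ contributes at most

$$\frac{s}{\sqrt k}\,\mathtt w(T^*)\le\sum_{i=k-s+1}^{k}\frac{\mathtt w(T^*)}{\sqrt i}.$$

These ranges of $i$ partition $\{1,\dots,g-1\}$. □

**Theorem 1.** *On every feasible GSTP instance with $g\ge2$, MonoGST has approximation ratio at most $\rho_g\le2\sqrt{g-1}-1$.*

*Proof.* For fixed $c$ and $|S|$, Equation (1) is minimized by the $|S|$ uncovered groups that come first in $GI_c$, and these form a set $S_{c,p}$. So MonoGST performs a greedy run. The lengths of the paths it adds sum to the weight of this run, and Lemma 2 applies. □

## 4 MonoGST+: THE IMPROVED ALGORITHM

### 4.1 Basic Idea

MonoGST+ examines fewer vertices and fewer prefixes, and it chooses its paths at the end. We check that it still performs a greedy run (Sections 4.3 and 4.4) and pays at most the weight of that run (Section 4.5).

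### 4.2 Algorithm Design

**Algorithm 2 (MonoGST+ [11]).** With $GI$ and $S_{c,p}$ as above, define

$$D_k=\min_{c\in V}\sum_{i=2}^{k+1}\mathtt{dist}(c,K_{GI_{c,i}}),\qquad b(f)=\max_{1\le k\le|U|}(kf-D_k).$$

Dijkstra's algorithm visits vertices in order of distance from $r$. Each visited vertex $c$ holds a pointer $p_c$, and we write $f_c=\mathtt{Cost}(c,S_{c,p_c})$. The subroutine $\mathtt{UpdatePrefix}(c)$ increments $p_c$ until $p_c=g$ or the next increment would strictly increase $f_c$.

Start with $U=\{2,\dots,g\}$, $\overline d=\infty$, $C_0=\emptyset$, and no visited vertex. While $U\ne\emptyset$:

1. While some unvisited vertex is at distance less than $\overline d$ from $r$, visit a nearest such vertex $c$. Set $p_c\leftarrow2$, call $\mathtt{UpdatePrefix}(c)$, and set $\overline d\leftarrow\min\{\overline d,b(f_c)\}$.
2. Select a visited vertex $c$ minimizing $f_c$. Add $c$ to $C_0$ and remove $S_{c,p_c}$ from $U$.
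3. If $U\ne\emptyset$, call $\mathtt{UpdatePrefix}(c)$ for every visited $c$, and set $\overline d\leftarrow b(\min_{c\text{ visited}}f_c)$.

Finally, join $r$ to each vertex of $C_0$ by a shortest path. Then process the groups one at a time: take an unprocessed group nearest to the current subgraph, and add a shortest path from the subgraph to it.

### 4.3 Suspendable Dijkstra's Algorithm

The next lemma shows that unvisited vertices can be ignored. Its proof condenses [11, Section 4.3].

**Lemma 3.** *At the start of Step 2, let $f=\min_{c\text{ visited}}f_c$. Then $\mathtt{Cost}(v,S)\ge f$ for every unvisited $v$ and nonempty $S\subseteq U$.*

*Proof.* The root is visited first, so $f$ is defined. Since $b$ is increasing, Steps 1 and 3 ensure $\overline d=b(f)$. As Step 1 has ended,

$$\mathtt{dist}(r,v)\ge b(f)\ge|S|f-D_{|S|}\ge|S|f-\sum_{j\in S}\mathtt{dist}(v,K_j).$$

Rearranging gives the claim. □

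### 4.4 Prefix Pruning

The next lemma shows that a pointer never has to move backward.

**Lemma 4.** *After every call to $\mathtt{UpdatePrefix}(c)$, we have $f_c=\min_{S\subseteq U}\mathtt{Cost}(c,S)$.*

*Proof.* Let $\lambda$ be this minimum, $d_j=\mathtt{dist}(c,K_j)$, and $A=\{j\in U\mid d_j\le\lambda\}$. The set $A$ is nonempty because $\lambda\ge\min_{j\in U}d_j$. Over nonempty $S\subseteq U$, the expression

$$\mathtt{dist}(r,c)+\sum_{j\in S}(d_j-\lambda)$$

has minimum $0$, and it is minimized by $S=A$. Thus $\mathtt{Cost}(c,A)=\lambda$.

Suppose the call starts with $S_{c,p_c}\subseteq A$. In $GI_c$, the entries of $A$ precede those of $U\setminus A$. Passing a covered entry leaves $f_c$ unchanged. By Equation (1), passing an uncovered entry $j$ increases $f_c$ exactly when $d_j>f_c$. Since $f_c\ge\lambda$ throughout, the pointer passes all of $A$, at which point $f_c=\lambda$. It then passes no further uncovered entry. So the call ends with $S_{c,p_c}=A$.

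The supposition holds at the first call, because the first entry of $GI_c$ is either covered or in $A$. It holds at later calls by induction: shrinking $U$ cannot decrease $\lambda$, so the uncovered members of the old $A$ belong to the new $A$. □

### 4.5 Algorithm Analysis

**Theorem 2.** *On every feasible GSTP instance with $g\ge2$, MonoGST+ has approximation ratio at most $\rho_g\le2\sqrt{g-1}-1$.*

*Proof.* By Lemmas 3 and 4, the selections in Step 2 form a greedy run. We account for the final paths as in [11]. The paths to $C_0$ have total length $\sum_{c\in C_0}\mathtt{dist}(r,c)$. The subgraph then contains $r$ and $C_0$. So attaching $K_1$ is free, and attaching a group $K_j$ that was covered through $c$ costs at most $\mathtt{dist}(c,K_j)$. The total is at most the weight of the run, and Lemma 2 applies. □

**Lower-Bound Example.** The order $\sqrt g$ cannot be improved for either algorithm. Take a path $r,v_1,\dots,v_q$ with edges of weight $1+\epsilon$, where $\epsilon>0$, and let $K_1=\{r\}$. For each $i$, create $i$ groups, each consisting of $v_i$ and its own new leaf, joined to $r$ by an edge of weight 1. Thus $g-1=q(q+1)/2$.

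Covering through $r$ has cost-effectiveness 1. Covering through $v_i$ has cost-effectiveness at least $1+\epsilon$, because $\mathtt{dist}(r,v_i)=i(1+\epsilon)$ and all but $i$ groups are at distance at least $1+\epsilon$ from $v_i$. Hence both algorithms select only $r$ or new leaves, reach each group at its own leaf, and pay $g-1$. The path is a GST of weight $q(1+\epsilon)$. For small $\epsilon$, the ratio is therefore at least

$$\frac{q+1}{2(1+\epsilon)}\ge\sqrt{\frac{g-1}{2}} .$$

## 5 RELATED WORK

### 5.1 Sublinear-Approximation Algorithms

The proof in [11] uses the bound of [6] that an optimum 2-star, rooted on an optimum GST, weighs at most $2\sqrt{2g}$ times that GST. It averages over this 2-star and charges the iterations as in Lemma 2. *Lemma 1 replaces the 2-star bound and the averaging.*

The greedy rule is the two-level case of the algorithm of Charikar et al. [3] for Directed Steiner Tree with $k$ terminals. Hsieh et al. [7] give a faster algorithm with the amended two-level ratio $\sqrt{8k}-(\sqrt6-2)\ln k$. Other practical $O(\sqrt k)$-approximations appear in [10, 12]. Our comparison with [7, 10, 12] is limited to their stated guarantees.

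A greedy step can also be bounded by partitioning the optimum tree and selecting a cheap piece; see [2, Section 11.5] for a recent use. The shortest argument of this kind that we know, which we regard as folklore, runs as follows. Double $T^*$ into a tour, mark one visit for each of the $k$ uncovered groups, and cut the tour into $q=\lceil\sqrt k\rceil$ pieces of equal length. Covering the piece with the most marks through one of its marked vertices gives $f\le(q/k+2/q)\,\mathtt w(T^*)$, or about $3\,\mathtt w(T^*)/\sqrt k$. That argument is also brief. *Ours dispenses with the tour, the partition, and the rounded balancing parameter, and it gives the constant 1.*

Much stronger polynomial-time guarantees are now known for GSTP [1, 4], including $O(\log^2g)$ [1]. They concern different algorithms and do not bound the output of MonoGST or MonoGST+.

### 5.2 Facility Location

The offers $a_j(v)$ are borrowed from facility location. If each vertex $v$ is a facility with opening cost $\mathtt{dist}(r,v)$ and each group is a client, then Equation (2) is the constraint on offers in the greedy algorithm of Jain et al. [8]. Likewise, the threshold $\lambda$ in Lemma 4 is the radius of Mettu and Plaxton [9], computed for the uncovered clients. *The step we believe to be new is to telescope the squared offers along the optimum tree.*

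## 6 CONCLUSION

The $O(\sqrt g)$ guarantee of MonoGST and MonoGST+ follows from summing one vertex inequality over an optimum tree. This removes the dependence on the 2-star theorem and lowers the proved ratio from $4\rho_g$ to $\rho_g$. We have not determined the best leading constant: our upper bound and lower-bound example differ asymptotically by a factor of $2\sqrt2$. We also leave open whether a similar sum can analyze greedy algorithms with more than two levels.
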